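# Minimax Poisson Subsampling for Regression with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Biweighted Poisson subsampling for convoluted rank regression (Li, Xia and Zhong, 2026) estimates the slope of a linear model from $r$ of $n$ observations at rate $r^{-1/2}$, with sampling probabilities optimized for that estimator. We optimize the probabilities and the estimator jointly, with the error and covariate distributions unknown. Our estimator is asymptotically normal for every error distribution and all covariates with finite, nonsingular covariance. Its asymptotic risk never exceeds that of the optimal biweighted estimator, and it is strictly smaller when $r/n\to0$ unless the errors are Laplace. Under tail conditions it attains the exact local minimax risk among all one-pass subsampling schemes, at every sampling fraction. This risk is often of smaller order than $1/r$. The gain is of order $\log(n/r)$ for Gaussian covariates and Student errors, $\log^2(n/r)$ for Gaussian covariates and errors, and a power of $n/r$ for covariates with power tails.

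## 1 Introduction

When $n$ observations are too many to store or analyze, a common remedy is to keep about $r$ of them. Poisson subsampling decides on each observation separately, with a probability learned from a small pilot. The usual theory fixes a full-sample estimator, applies inverse probability weights, and chooses the probabilities to minimize its variance (Wang, Zhu and Ma, 2018; Wang, Zou and Wang, 2022). Wang and Xi (2026) refine this theory to second order without changing its first-order limit.

Rank methods are attractive here because they need no model for the errors. Zhou, Wang and Zou (2024) introduced convoluted rank regression (CRR), and He and Xia (2025) studied subsampled rank regression. Li, Xia and Zhong (2026), hereafter LXZ, developed biweighted Poisson subsampling (BIPS). Their main theorem gives asymptotic normality of the BIPS-CRR estimator at rate $r^{-1/2}$, and they minimize its variance over the sampling probabilities. They leave open whether another use of the same budget does better.

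Several lines of work suggest that it can. Inverse weighting is inefficient in parametric models (Fithian and Hastie, 2014; Wang and Kim, 2022) and under selection on covariates (Kolossov, Montanari and Tandon, 2023). Extreme covariates improve the rate of least squares (Wang, Yang and Stufken, 2019), and large residuals are known to be informative (Berberidis, Kekatos and Giannakis, 2016; Tao, Zeng and Lin, 2020). For an unknown error distribution, efficient estimation has been studied with the full sample (Bickel, 1982; Tu et al., 2026) and under a *given* biased design (Bickel and Ritov, 1991; Cosslett, 2013). We know of no result that also optimizes the design in this model.

Three difficulties arise. (i) The best design depends on the unknown score function of the errors, including its values in regions of probability about $r/n$, which a uniform pilot may never visit. (ii) Selection on residuals creates a bias that depends on the unknown error distribution. (iii) The optimal rate is itself unknown, so every remainder must be small relative to an information matrix that may diverge.

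Our contributions are as follows.

- Firstly, we construct a score-adaptive Poisson subsampling (SAPS) estimator and bound its risk under weaker assumptions than those of LXZ (Theorem 3.1). The bound is at least as good as optimal BIPS-CRR for every kernel and bandwidth (Theorem 3.2).
- Secondly, we determine the exact local minimax risk over all one-pass schemes and show that SAPS attains it (Theorem 3.3).
- Finally, we compute this risk for Gaussian covariates and find its order for power tails (Corollary 3.4). In both cases the optimal rate is faster than $r^{-1/2}$.

Like the main theorem of LXZ, our results concern estimators that do not use the values of discarded observations. Methods that aggregate or sort all the data can be more accurate and lie outside this class. Examples are the additive-weight and distributed estimators of LXZ, the one-step correction of Su and Wang (2024), and the stratification of Wang, Wang and Hu (2026).

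## 2 Methodology

### 2.1 Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)$ from the model
$$Y_i=X_i^\top\beta_0+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $X\in\mathbb R^p$ has law $G$, mean $\mu$ and covariance $\Sigma$, and the error $\epsilon$ has law $F$ and is independent of $X$. The dimension $p$ is fixed. We write $\rho=r/n\le1$ and let $r\to\infty$.

The CRR loss $L_h$ is the convolution of $|\cdot|$ with a bounded symmetric probability kernel of bandwidth $h$. BIPS-CRR keeps observation $i$ with probability $\pi_i$ and minimizes the sum of $(\pi_i\pi_j)^{-1}L_h\{Y_i-Y_j-(X_i-X_j)^\top\beta\}$ over retained pairs.

Call a function $\pi(x,e)\in[0,1]$ a *rule*, and $E\pi=E\pi(X,\epsilon)$ its *rate*. For $\pi_i=\pi(X_i,\epsilon_i)$, the asymptotic covariance in Theorem 3.1 of LXZ, scaled by $r$, is
$$V_h(\pi)=\rho\,E\frac{\psi_h\psi_h^\top}{\pi},\qquad \psi_h=\frac{\Sigma^{-1}(X-\mu)J_h(\epsilon)}{EJ_h'(\epsilon)},\qquad J_h(e)=EL_h'(e-\epsilon). \tag{2}$$
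Its optimal trace is $\mathcal V_h(\rho)=\inf_{E\pi\le\rho}\operatorname{tr}V_h(\pi)$. This decreases to $\mathcal V_h(0)=(E\|\psi_h\|)^2>0$ as $\rho\downarrow0$.

Let $I(F)=\sup\{E\phi'(\epsilon)\}^2/E\phi(\epsilon)^2$, the supremum being over $\phi\in C_c^1$ with $E\phi(\epsilon)^2>0$. By Huber (1981, Chapter 4, Theorem 4.2), $I(F)<\infty$ exactly when $F$ has an absolutely continuous density $f$ whose score $s=-f'/f$ lies in $L^2(F)$. In that case $I(F)=Es^2$, and $E\phi'=E\phi s$ for bounded Lipschitz $\phi$.

### 2.2 One-Pass Schemes and the Information Bound

A *one-pass scheme* reads the observations in order and keeps the $i$th with probability $\pi_i(X_i,Y_i)$. The function $\pi_i$ may depend on the history, which consists of external random numbers, earlier decisions and earlier retained observations. The estimator is any function of the final history. The scheme has *budget* $r$ if it keeps at most $r$ observations in expectation. The algorithm of LXZ is of this form when its pilot is read first and supplies the normalizing constant.

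For a mean-zero vector $S=S(X,\epsilon)$ and a rule $\pi$, put
$$Q_\pi(S)=E(\pi SS^\top)+\frac{E(\pi S)E(\pi S)^\top}{1-E\pi}, \tag{3}$$
with $0/0=0$. This is the covariance of the conditional expectation of $S$ given what the scheme sees: the observation if it is kept, and only the decision otherwise.

A *design* $\nu$ is the law of a random rule with mean rate at most $\rho$. Write $Q_\nu=\rho^{-1}\int Q_\pi\,d\nu$. For $I(F)<\infty$, define a matrix $\mathcal I(\nu)$ and a number $\mathcal V(\rho)$ by
$$u^\top\mathcal I(\nu)u=\inf_{a,b}Q_\nu\{u^\top Xs(\epsilon)-a(X)-b(\epsilon)\},\qquad \mathcal V(\rho)=\inf_\nu\operatorname{tr}\mathcal I(\nu)^{-1}. \tag{4}$$
Here $a$ and $b$ range over square-integrable mean-zero functions, which represent the unknown $G$ and $F$. If $I(F)=\infty$, we set $\mathcal V\equiv0$.

Mixing a design with the zero rule shows that $\mathcal V$ is nondecreasing. Also $\mathcal V(\rho)/\rho$ is nonincreasing. Hence $\mathcal V$ is continuous on $(0,1]$ and has a limit $\mathcal V(0)$. We shall also use the norm
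$$[S]_\rho^2=\sup_\nu\operatorname{tr}Q_\nu(S). \tag{5}$$

### 2.3 Score-Adaptive Poisson Subsampling

SAPS estimates a discrete version of (4), solves it, and samples accordingly. Put
$$M=\lceil r^{1/(100p)}\rceil,\qquad m=\lceil r^{2/3}\rceil,\qquad n_1=\lfloor n/M\rfloor,\qquad n_2=n-3n_1 .$$
Steps 0, 1 and 2 each use their own stretch of $n_1$ observations, and Step 4 uses the last $n_2$.

**Step 0 (scale; optional).** Among the first $\lceil m/\rho\rceil$ observations, keep the first $m$ with $\|X_i\|>2^j$, for each $j=0,\dots,\lceil\log_2n\rceil$. Let $\kappa^*$ be the largest threshold whose quota is filled, or $1$ if there is none. Set $\kappa=\kappa^*$ if $(\log\kappa^*)^2>\log r\cdot\log\log n$. Otherwise, or if this step is omitted, set $\kappa=1$. Replace $X_i$ by $X_i/\kappa$ and $\beta$ by $\kappa\beta$.

**Step 1 (pilot estimate).** Keep the first $\lceil r^{1/8}\rceil$ groups of $\lceil r^{3/4}\rceil$ observations, using only those with $\|X_i\|>1$ if $\kappa>1$. Fit CRR to each group with the Gaussian kernel and $h=1$. Let $\tilde\beta$ be the coordinatewise median of the fits.

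**Step 2 (pilot table).** Cut the box $[-M,M)^p$ into cubes of side $1/M$, called *rows*. Cut the real line at the multiples of $1/M$ in $[-M,M]$, and call the resulting intervals *columns*. Draw independent standard logistic variables $\zeta_i$. An observation with $X_i$ in the box belongs to the row containing $X_i$ and to the column containing
$$Y_i-X_i^\top\tilde\beta+\zeta_i/\sqrt M .$$
Keep the first $m$ observations of each row and of each column. The rows and columns that fill their quota form the *table*.

Let $\tau_k$ and $\tau'_l$ be the waiting times, within the stretch, until row $k$ and column $l$ fill. Put $\hat w=\sum_k m/\tau_k$, and let $\hat g_k\propto1/\tau_k$ and $\hat f_l\propto1/\tau_l'$ each sum to one. Let $\hat x_k$ be the average of $X_i$ over the quota of row $k$. Let $\hat s_l$ be the average of $\sqrt M\tanh(\zeta_i/2)$ over the quota of column $l$. This estimates the score by the denoising identity (Vincent, 2011).

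**Step 3 (design).** Regard the table as a probability space with weights $\hat g_k\hat f_l$ and expectation $\hat E$. Define (3)–(5) on it, with the centered array $\hat x_k\hat s_l$ in place of $Xs(\epsilon)$. For a design $\nu$, let $R$ minimize $\operatorname{tr}\hat Q_\nu(R)$ among mean-zero arrays
$$R_{kl}=\hat x_k\hat s_l-a_k-b_l .$$
Then $\hat{\mathcal I}=\hat Q_\nu(R)$ is its information matrix. Put $\hat{\mathcal V}=\operatorname{tr}\hat{\mathcal I}^{-1}$. Algorithm 1 in Section 4 finds a design $\hat\nu$ for which
$$[\hat{\mathcal I}^{-1}R]_\rho^2\le(1+3/M)\hat{\mathcal V}. \tag{6}$$

**Step 4 (Poisson subsample).** For each remaining observation draw a rule $\pi_i$ from $\hat\nu$. Keep the observation with probability $\pi_i(k,l)$ if it belongs to cell $(k,l)$ of the table, and with probability $\hat E\pi_i$ otherwise. Set
$$U_i=\begin{cases}R_{kl}&\text{if it is kept from cell }(k,l),\\ \hat E(\pi_iR)/\hat E\pi_i&\text{if it is kept from outside the table},\\ -\hat E(\pi_iR)/(1-\hat E\pi_i)&\text{if it is discarded},\end{cases}$$
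and
$$\beta^*=\tilde\beta+(n_2\rho\,\hat w\,\hat{\mathcal I})^{-1}\sum_iU_i. \tag{7}$$

The SAPS estimator $\hat\beta$ is the projection of $\beta^*/\kappa$ onto the parameter space $\Theta$. If a step cannot be carried out, or more than $r$ observations would be kept, we stop and output a fixed point of $\Theta$. Thus SAPS is a one-pass scheme that never keeps more than $r$ observations, pilots included.

## 3 Theoretical Properties

We use the following conditions.

- **(A1)** $\Theta$ is compact and convex, and $\beta_0$ is an interior point.
- **(A2)** $\epsilon$ is independent of $X$, $E\|X\|^2<\infty$, and $\Sigma$ is nonsingular.
- **(A3)** The density $f$ is positive and continuously differentiable, and $s$ is Lipschitz. For some $\gamma>0$, either $E\exp(|\epsilon|^\gamma)<\infty$, or $|s'(e)|\le C|e|^{-1-\gamma}$ almost everywhere. Moreover, $\log n=r^{o(1)}$.
- **(A4)** Either (a) $E\exp(\|X\|^\gamma)<\infty$ for some $\gamma>0$, or (b) for some $\alpha>2$, $ct^{-\alpha}\le P(|u^\top X|>t)\le Ct^{-\alpha}$ for all unit vectors $u$ and all $t\ge t_0$.

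Conditions (A1) and (A2) are weaker than those of LXZ, who also require third moments and a bounded density with bounded derivative. Conditions (A3) and (A4) are needed only for exact optimality. They allow normal, normal mixture, logistic and Student errors, including Cauchy errors. They also allow bounded, Gaussian and multivariate $t_\alpha$ covariates.

Risks are taken over the neighborhood
$$\mathcal U_n=\Big\{(\beta,F',G'):\ \|\beta-\beta_0\|\vee\sup\Big|\frac{dF'}{dF}-1\Big|\vee\sup\Big|\frac{dG'}{dG}-1\Big|\le r^{-3/10}\Big\}.$$
We use squared Euclidean loss. A loss $\|A(\hat\beta-\beta)\|^2$ with known invertible $A$ reduces to it by a linear change of covariates.

### 3.1 Risk of SAPS and Comparison with BIPS-CRR

**Theorem 3.1.** *Assume (A1), (A2) and $r/n\to c_0\in[0,1]$. Then SAPS without Step 0 satisfies*

*(i) (risk)* $\displaystyle\limsup\ r\sup_{\mathcal U_n}E\|\hat\beta-\beta\|^2\le\mathcal V(c_0)$;

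*(ii) (asymptotic normality)* $\sqrt r\,\hat{\mathcal I}^{1/2}(\hat\beta-\beta_0)\stackrel{d}{\to}\mathcal N(0,I_p)$.

To compare the bound with (2), define
$$\Phi(G)=\inf\{\operatorname{tr}\operatorname{cov}_{G^*}(X)^{-1}:\ G^*\text{ is a probability with } dG^*/dG\text{ bounded}\}.$$
Let $\operatorname{osc}(s)=\operatorname{ess\,sup}s-\operatorname{ess\,inf}s$. If $I(F)=\infty$, set $\operatorname{osc}(s)=\|s\|_\infty=\infty$.

**Theorem 3.2.** *Assume (A2). For every kernel and bandwidth,*

*(i) $\mathcal V(c_0)\le\mathcal V_h(c_0)$ for all $c_0\in[0,1]$;*

*(ii)*
$$\frac{\Phi(G)}{2\|s\|_\infty^2}\le\mathcal V(0)\le\frac{4\Phi(G)}{\operatorname{osc}(s)^2}\le\mathcal V_h(0),$$
*and the last inequality is strict unless $F$ is a possibly asymmetric Laplace distribution.*

In particular, $\mathcal V(0)=0$ exactly when the score is unbounded, $I(F)=\infty$, or $\Phi(G)=0$. In each of these cases SAPS converges at rate $o(r^{-1/2})$ when $r/n\to0$.

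### 3.2 Exact Minimax Risk

**Theorem 3.3.** *Assume (A1)–(A4), and let $r\le n$ be otherwise arbitrary.*

*(i) (attainment) SAPS with Step 0 satisfies*
$$\sup_{\mathcal U_n}E\|\hat\beta-\beta\|^2\le\{1+o(1)\}\frac{\mathcal V(r/n)}{r},\qquad \kappa\sqrt r\,\hat{\mathcal I}^{1/2}(\hat\beta-\beta_0)\stackrel{d}{\to}\mathcal N(0,I_p).$$

*(ii) (lower bound) Every one-pass scheme with budget $r$ on $\mathcal U_n$, even one that knows $(\beta_0,F,G)$, has an estimator $\check\beta$ satisfying*
$$\sup_{\mathcal U_n}E\|\check\beta-\beta\|^2\ge\{1-o(1)\}\frac{\mathcal V(r/n)}{r}.$$

The errors in both parts are relative. The theorem therefore identifies the rate and the constant even when $\mathcal V(r/n)\to0$. SAPS does not need to know which case of (A3) or (A4) holds.

**Corollary 3.4.** *Assume (A1)–(A3) and $r/n\to0$. The minimax risk, attained by SAPS, behaves as follows.*

*(i) If $X$ is Gaussian and $s$ is bounded, it is asymptotic to*
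$$\frac{2(\operatorname{tr}\Sigma^{-1/2})^2}{\operatorname{osc}(s)^2\,r\log(n/r)}.$$

*(ii) If $X$ is Gaussian and $s(e)/e\to\sigma^{-2}$ as $|e|\to\infty$, it is asymptotic to*
$$\frac{\sigma^2(\operatorname{tr}\Sigma^{-1/2})^2}{r\log^2(n/r)}.$$

*(iii) Under (A4)(b), it is of exact order $r^{-1}(r/n)^{2/\alpha}$.*

## 4 Practical Implementation

Only Step 3 needs further description. We use a vertex-direction method (Wynn, 1970) with a defensive component (Hesterberg, 1995). The stopping rule (6) is an approximate equivalence condition in the sense of Kiefer and Wolfowitz (1960).

Let $D$ be the number of cells in the table, and put
$$\pi^0(k,l)=\min\Big\{1,\frac{\rho}{D\hat g_k\hat f_l}\Big\},\qquad\Lambda=2DM,\qquad\eta=\frac1{4M\Lambda^2}.$$
We identify a rule with the design that always uses it.

**Algorithm 1.**

1. Start from $\nu=\pi^0$.
2. Compute $R$, $\hat{\mathcal I}$, and a design $\nu^*$ attaining $[\hat{\mathcal I}^{-1}R]_\rho^2$.
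3. If (6) holds, output $\nu$. Otherwise replace $\nu$ by the mixture $(1-\eta)\nu+\eta\{(1-1/M)\nu^*+\pi^0/M\}$ and return to 2.

**Proposition 4.1.** *Suppose that $M\ge3$ and that some design on the table has nonsingular information. Then Algorithm 1 stops after a number of arithmetic operations polynomial in $r$, for fixed $p$. Its value $\hat{\mathcal V}$ is at most $1+3/M$ times the optimal value on the table.*

## 5 Examples

LXZ simulate Gaussian covariates with three error distributions. Corollary 3.4 gives the following risks as $r/n\to0$, where $\Phi_0=(\operatorname{tr}\Sigma^{-1/2})^2$.

| Errors | Optimal BIPS-CRR | SAPS (minimax) |
|---|---|---|
| $\mathcal N(0,1)$ | order $1/r$ | $\Phi_0/\{r\log^2(n/r)\}$ |
| $\sqrt2\,t_4$ | order $1/r$ | $16\Phi_0/\{25\,r\log(n/r)\}$ |
| $0.95\mathcal N(0,1)+0.05\mathcal N(0,50)$ | order $1/r$ | $50\Phi_0/\{r\log^2(n/r)\}$ |

These are limits, and they should not be read as approximations at moderate $n/r$.

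The gain can also be large when the rate is unchanged. Let $X$ be uniform on $[-1,1]$ and let $\epsilon$ be standard logistic, so that Wilcoxon regression is efficient in the full sample. Then $\mathcal V_h(0)\to81/16$ as $h\to0$, whereas Theorem 3.2 gives $\mathcal V(0)\le1$.

## 6 Discussion

The variance that LXZ minimize is optimal for their estimator, but it is generally not the limit of Poisson subsampling in their model. That limit is $\mathcal V(r/n)/r$, and it can be reached without knowing either distribution.

Our results are asymptotic. The exponents in Section 2.3 were chosen to keep the proofs short, $M$ grows very slowly, and we report no simulations. The gains also rely on model (1), since SAPS may concentrate on extreme covariates and residuals. Finite-sample tuning, protection against misspecification and growing dimension remain to be studied.

## Appendix: Proofs

Constants $c,C>0$ do not depend on $n$ or $r$, and all statements are for large $r$.

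### A.1 Two Norms

For a random vector $S$, let $\|S\|_\rho^2=\sup\{\rho^{-1}E\pi\|S\|^2:E\pi\le\rho\}$. Replacing a rule by its conditional expectation shows that $\|\cdot\|_\rho$ and $[\cdot]_\rho$ are unchanged when the probability space is enlarged. By Jensen's inequality, neither increases under conditional expectation. The constant rule and Hölder's inequality give
$$\|S\|_{L^2}\le\|S\|_\rho\le\rho^{-1/j}\|S\|_{L^j},\qquad2\le j\le\infty. \tag{8}$$

**Lemma A.1.** *The following hold in the model and on the table.*

*(a) For each design $\nu$ there is a rule $\pi'$ of rate at most $\rho$ with $Q_\nu(S)\preceq2\rho^{-1}E\pi'SS^\top$ for all mean-zero $S$. Moreover, for $0<t<1$,*
$$\|S\|_\rho^2\le[S]_\rho^2\le\min\{2\|S\|_\rho^2,\ \|S\|_\rho^2/(1-t)+E\|S\|^2/t\}.$$

*(b) If $B$ is a $p\times p$ matrix and $S=BXs(\epsilon)-a(X)-b(\epsilon)$ has mean zero, then $\mathcal V(\rho)\ge(\operatorname{tr}B)^2/[S]_\rho^2$.*

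*(c) If $dP'/dP\le1+t$ and $E'S=0$, then $[S\,dP'/dP]_{\rho,P}\le(1+t)[S]_{\rho,P'}$.*

*(d) If $\pi=\rho\varphi_1(x)\varphi_2(e)$ is a rule with $E\varphi_1=E\varphi_2=1$, then $\mathcal I(\pi)\succeq\operatorname{cov}_{\varphi_1G}(X)\operatorname{var}_{\varphi_2F}(s)$.*

*Proof.* (a) By Cauchy–Schwarz, $Q_\pi(S)\preceq E\pi SS^\top/(1-E\pi)$. Also $Q_\pi(S)\preceq ESS^\top$. To obtain $\pi'$, replace each rule of rate above $1/2$ by the constant $1/2$ and average over $\nu$. For the last bound, note that rules of rate above $t$ have $\nu$-probability at most $\rho/t$.

(b) For every design, $\operatorname{tr}Q_\nu(S)\ge\operatorname{tr}(B\mathcal IB^\top)$, and $(\operatorname{tr}B)^2\le\operatorname{tr}(B\mathcal IB^\top)\operatorname{tr}\mathcal I^{-1}$.

(c) Put $\tilde S=S\,dP'/dP$. Then $E\pi\tilde S=E'\pi S$, $E\pi\|\tilde S\|^2\le(1+t)E'\pi\|S\|^2$ and $E'(1-\pi)\le(1+t)E(1-\pi)$. Since $E'\pi\le(1+t)E\pi$, mixing with the zero rule restores the budget at the cost of one more factor $1+t$.

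(d) Drop the second term of (3) and the mean-zero constraint. Under a product law, the least squares residual of $Xs$ on additive functions is the product of the centered factors. ∎

*Proof of Proposition 4.1.* Any rule of rate at most $\rho$ is bounded by $D\pi^0$, and every iterate $\nu$ gives weight at least $1/M$ to $\pi^0$. By Lemma A.1(a), $\hat Q_{\nu'}\preceq\Lambda\hat Q_\nu$ for every design $\nu'$.

Let $\mathbf Q_\nu$ be the matrix of $\hat Q_\nu$ on the space of mean-zero scalar arrays $u^\top\hat x\hat s-a-b$, with $u$ as the first $p$ coordinates. Then $\hat{\mathcal I}^{-1}$ is the leading block of $\mathbf Q_\nu^{-1}$. The first $p$ columns of $\mathbf Q_\nu^{-1}$ represent $W=\hat{\mathcal I}^{-1}R$. Apply $(1+x)^{-1}\le1-x+2x^2$, valid for $x\ge-1/2$, to the eigenvalues of $\eta(\mathbf Q_\nu^{-1/2}\mathbf Q_{\nu'}\mathbf Q_\nu^{-1/2}-I)$. This gives
$$\hat{\mathcal V}\{(1-\eta)\nu+\eta\nu'\}\le\hat{\mathcal V}(\nu)-\eta\{\operatorname{tr}\hat Q_{\nu'}(W)-\hat{\mathcal V}(\nu)\}+2\eta^2\Lambda^2\hat{\mathcal V}(\nu).$$
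If (6) fails and $\nu'=(1-1/M)\nu^*+\pi^0/M$, the difference in braces is at least $\hat{\mathcal V}(\nu)/M$. Each iteration therefore multiplies $\hat{\mathcal V}$ by at most $1-1/(8M^2\Lambda^2)$. Since $\hat{\mathcal V}\ge\hat{\mathcal V}(\pi^0)/\Lambda$, there are $O(M^2\Lambda^2\log\Lambda)$ iterations. Near-optimality follows from (6) and Lemma A.1(b).

To compute $\nu^*$, note that
$$\operatorname{tr}\hat Q_\pi(W)=\hat E\|W\|^2-\min_{z\in\mathbb R^p}\hat E(1-\pi)\|W-z\|^2,$$
which is convex in $\pi$. At a given rate it is therefore best to keep the cells whose $W_{kl}$ lie farthest from some point $z$, and to mix indicators of such sets. The bisecting hyperplanes of the $W_{kl}$ produce $O(D^{2p})$ orderings, and hence $O(D^{2p+1})$ sets. What remains is a linear program with two constraints. ∎

### A.2 The Pilot Steps

We first describe the values of $\kappa$. By Chernoff's bound, outside an event of probability $Ce^{-cm}$, Step 0 fills every quota with tail probability at least $2\rho$ and none with tail probability at most $\rho/2$. This holds uniformly on $\mathcal U_n$. Under (A4)(a) it gives $\log\kappa^*\le C\log\log n$, so $\kappa=1$. Under (A4)(b) it gives $\kappa^*\asymp\rho^{-1/\alpha}$. Hence either $\kappa=1$ and $1/\rho\le r^{o(1)}$, or $\kappa\asymp\rho^{-1/\alpha}\to\infty$.

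From now on we condition on such a value and work in rescaled coordinates. This multiplies $\mathcal V$ by $\kappa^2$.

Let $G^+$ be the law of the covariates used in Step 1. Then
$$E^+\|X\|^2\le C,\qquad\rho\frac{dG^+}{dG}\le C,\qquad E^+\big[(X_1-X_2)(X_1-X_2)^\top1\{\|X_1\|\vee\|X_2\|\le C\}\big]\succeq cI_p. \tag{9}$$
For $\kappa=1$ this follows from (A2). For $\kappa>1$ we have $P(\|X\|>t)\le C\rho t^{-\alpha}$ and $P(|u^\top X|>t)\ge c\rho t^{-\alpha}$ for $t\ge1$. The law $G^+$ satisfies the same bounds without $\rho$. Choose $t_1$ with $G^+(\|x\|\le t_1)\ge1/2$, and then $t_2$ with $G^+(|u^\top x|>t_1+1,\ \|x\|\le t_2)\ge c$ for all unit $u$. This proves (9).

Put $\xi=r^{-2/7}$ and $\theta=m/n_1$, and let $N$ be the total number of rows and columns. Then
$$M\le2r^{1/100},\qquad N\le Cr^{1/50},\qquad\theta\ge\rho r^{-1/3},\qquad N\theta\le C\rho r^{-3/10}. \tag{10}$$

Let $g_k$ be the probability of row $k$, and $x_k$ the conditional mean of $X$ in it. Let $f_l(t)$ be the probability that $\epsilon+t+\zeta/\sqrt M$ lies in column $l$. Put $f_l=f_l(0)$ and $s_l=f_l'(0)/f_l$. The logistic density $\lambda$ satisfies $-\lambda'/\lambda=\tanh(\cdot/2)$ and $|\lambda''|\le\lambda$. Hence, for every $F$,
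$$f_l'(t)=E\big[\sqrt M\tanh(\zeta/2)\,1\{\epsilon+t+\zeta/\sqrt M\in\text{column }l\}\big],\qquad|f_l'|\le\sqrt Mf_l,\qquad|f_l''|\le Mf_l, \tag{11}$$
where the inequalities hold at every $t$. Let $\ell$ be the column of $\epsilon+\zeta/\sqrt M$. Then $Es_\ell=0$. If $I(F)<\infty$, integration by parts gives $s_\ell=E\{s(\epsilon)\mid\ell\}$.

Call a table *accurate* for $(F,G)$ if it satisfies two conditions.

- It contains every row and column of probability at least $4\theta$, and none of probability below $\theta/4$.
- On it, $|g_k/(\hat w\hat g_k)-1|$, $|f_l/\hat f_l-1|$, $\|\hat x_k-x_k\|$ and $|\hat s_l-s_l|$ are at most $\xi$.

Accuracy implies $\hat w\to1$. All limits below are uniform over accurate tables.

**Lemma A.2.** *Uniformly on $\mathcal U_n$, with probability at least $1-C\exp(-cr^{1/15})$, the error $\Delta=\beta-\tilde\beta$ satisfies $\|\Delta\|\le r^{-1/3}$, and the table is accurate both for $(F,G)$ and for the true pair $(F',G')$.*

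*Proof.* Property (9) holds uniformly on $\mathcal U_n$. By Chernoff's bound, Step 1 finds enough eligible observations.

Consider one group, of size $n_0=\lceil r^{3/4}\rceil$. The CRR gradient at $\beta$ is a mean-zero U-statistic with second moment $O(1/n_0)$. On the unit ball about $\beta$, the Hessian dominates a constant times the U-statistic with kernel
$$(X_1-X_2)(X_1-X_2)^\top1\{\|X_1\|\vee\|X_2\|\le C,\ |\epsilon_1-\epsilon_2|\le1\}.$$
This has mean at least $cI_p$ and variance $O(1/n_0)$. By Chebyshev's inequality and convexity, the fit is within $Cr^{-3/8}$ of $\beta$ with probability at least $3/4$. Hoeffding's inequality then gives $\|\Delta\|\le r^{-1/3}$ with probability at least $1-C\exp(-cr^{1/8})$.

Condition on such a $\tilde\beta$. In the box, $|X^\top\Delta|\le CMr^{-1/3}$. By (11), an observation falls in column $l$ with probability $G'(\text{box})f_l\{1+O(M^2r^{-1/3})\}$. Given this event, $\sqrt M\tanh(\zeta/2)$ has mean $s_l+O(M^2r^{-1/3})$. Here $f_l$ and $s_l$ refer to $F'$.

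Extend the stretch to an infinite i.i.d. sequence. By Chernoff's bound, each $m/\tau$ estimates its probability with relative error at most $r^{-3/10}$. By Hoeffding's inequality, each quota average has error $O(Mr^{-3/10})$. These bounds fail with total probability at most $CN\exp(-cmr^{-3/5})$.

The omitted columns have probability $O(N\theta)$, so normalizing $\hat f$ adds a relative error $O(r^{-3/10})$. Passing from $(F',G')$ to $(F,G)$ changes probabilities by a factor $1+O(r^{-3/10})$. By (11), it changes $x_k$ and $s_l$ by $O(Mr^{-3/10})$. All these errors are $o(\xi)$. ∎

### A.3 The Table Approximates the Model

Fix a table that is accurate for $(F,G)$. We run Step 3 with a budget $\bar\rho$, which is either $\rho$ or, when Step 0 is omitted, a constant in $[\rho,1]$. Put $B=\hat{\mathcal I}^{-1}/\hat{\mathcal V}^{1/2}$.

**Lemma A.3.** *(a) The variance of $\hat s$ on the table tends to $I(F)$, and*
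$$cM^{-3}\le\hat{\mathcal V}\le C/\widehat{\operatorname{var}}(\hat s),\qquad\|\hat{\mathcal I}\|\le CM^3 .$$

*(b) We have $\|B\|\le\operatorname{tr}B=\hat{\mathcal V}^{1/2}\le C$ and $[BR]_{\bar\rho}\le1+o(1)$. If $\bar\rho=\rho$, then $\max\|BR_{kl}\|\le Cr^{0.18}$.*

*Proof.* (a) By (10) and (11), $\widehat{\operatorname{var}}(\hat s)=Es_\ell^2+o(1)$. Let $t_l$ be the point nearest the origin in the closure of column $l$.

If $I(F)<\infty$, then for $\phi\in C_c$,
$$\|s(\epsilon)-s_\ell\|_{L^2}\le\|s(\epsilon)-\phi(t_\ell)\|_{L^2}\to\|s-\phi\|_{L^2(F)}.$$
Hence $s_\ell\to s(\epsilon)$ in $L^2$. If $I(F)=\infty$, then for $\phi\in C_c^1$, (11) and integration by parts in $\zeta$ give
$$Es_\ell\phi(t_\ell)=E\phi'(\epsilon+\zeta/\sqrt M)+O(M^{-1/2})\to E\phi'(\epsilon).$$
Cauchy–Schwarz then yields $Es_\ell^2\to\infty$.

Now use the rule $\pi(k,l)=c\bar\rho\,G^+(\text{row }k)/\hat g_k$, which is admissible by (9). The omitted rows have $G^+$-probability $O(N\theta/\rho)=o(1)$, and $\hat x_k$ is within $o(1)$ of every point of its row. By (9) and the argument for Lemma A.1(d), this rule has information at least $c\,\widehat{\operatorname{var}}(\hat s)I_p$. Proposition 4.1 gives the upper bound on $\hat{\mathcal V}$. The remaining bounds follow from $\|\hat x_k\hat s_l\|\le CM^{3/2}$ and Lemma A.1(a).

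(b) The first claims follow from (a) and (6). In particular $\|BR\|_\rho^2\le2$ when $\bar\rho=\rho$. Taking a rule supported on a single cell gives
$$\|BR_{kl}\|^2\le2\max\{1,\rho/(\hat g_k\hat f_l)\}.$$
Choose a row $k_0$ and a column $l_0$ of weight at least $1/N$. On that row and that column, the bound is at most $CN\rho/\theta\le Cr^{0.36}$. For the other cells, use
$$R_{kl}=R_{kl_0}+R_{k_0l}-R_{k_0l_0}+(\hat x_k-\hat x_{k_0})(\hat s_l-\hat s_{l_0}).\qquad∎$$

**Lemma A.4.** *Suppose either that $I(F)<\infty$ and $\bar\rho$ is constant, or that (A3) and (A4) hold and $\bar\rho=\rho$. Then there are bounded mean-zero functions $a,b$ such that*
$$S=BXs(\epsilon)-a(X)-b(\epsilon)\quad\text{satisfies}\quad[S]_{\bar\rho}\le1+o(1).$$
*Consequently $\hat{\mathcal V}\le\{1+o(1)\}\mathcal V(\bar\rho)$. In the second case we also have $b\in C^1$, $\|a\|_\infty+\|b\|_\infty\le Cr^{0.18}$, $\|b'\|_\infty\le Cr^{0.19}$ and $\|X\|_\rho\le r^{o(1)}$.*

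*Proof.* Let $k$ denote the row of $X$. Put $\bar X=x_k$ in the box and $\bar X=0$ outside it. Let $\mathcal E$ be the event that $(k,\ell)$ is a cell of the table. We first show that
$$\|Xs(\epsilon)-\bar Xs_\ell\|_{\bar\rho}\to0,\qquad P(\mathcal E^c)=o(\bar\rho). \tag{12}$$
For constant $\bar\rho$, this follows from (8), independence, and the $L^2$ convergence of $\bar X$ and $s_\ell$.

In the second case put $j=2+\log n=r^{o(1)}$, so that $\rho^{-1/j}\le e$. By (A3), $\|s\|_{L^j}\le r^{o(1)}$. Let $\bar\epsilon$ be $\epsilon$ clipped to $[-M,M]$. Then $|\bar\epsilon-t_\ell|\le1/M+|\zeta|/\sqrt M$. Also $|s(\epsilon)-s(\bar\epsilon)|$ is at most $C\epsilon^2/M$ or $CM^{-\gamma}$, according to the case of (A3). Therefore
$$\|s(\epsilon)-s_\ell\|_{L^j}\le2\|s(\epsilon)-s(t_\ell)\|_{L^j}\le r^{-c}.$$

Take $j'=j$ under (A4)(a) and $j'=2$ under (A4)(b). In both cases
$$\rho^{-1/j'}\big\|X1\{\|X\|>1\}\big\|_{L^{j'}}\le r^{o(1)},\qquad\rho^{-1/j'}\big\|X1\{\|X\|\ge M\}\big\|_{L^{j'}}\le r^{-c}. \tag{13}$$
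Under (a) this holds because $\|X\|_{L^{2j}}\le r^{o(1)}$ and $\|X\|1\{\|X\|\ge M\}\le\|X\|^2/M$. Under (b) it holds because $P(\|X\|>t)\le r^{o(1)}\rho t^{-\alpha}$ for either value of $\kappa$. Pointwise,
$$\|Xs-\bar Xs_\ell\|\le\big(C/M+\|X\|1\{\|X\|\ge M\}\big)|s|+\big(C+\|X\|1\{\|X\|>1\}\big)|s-s_\ell| .$$
Now (8), (10), (13) and independence give (12), and also $\|X\|_\rho\le r^{o(1)}$.

Write $BR_{kl}=B\hat x_k\hat s_l-a_k-b_l$ with $\hat Ea=0$. Since $\hat E\|BR\|^2\le2$ and the table carries a product law,
$$\hat E\|a\|^2+\hat E\|b\|^2=\hat E\|a+b\|^2\le C.$$
Set $a_k=0$ and $b_l=0$ outside the table, and put $S^*=BXs(\epsilon)-a_k-b_\ell$. Then
$$S^*-BR1_{\mathcal E}=B\{Xs(\epsilon)-\hat x_k\hat s_\ell1_{\mathcal E}\}-a_k1\{\ell\notin\text{table}\}-b_\ell1\{k\notin\text{table}\}.$$
The first term has $\|\cdot\|_{\bar\rho}$-norm at most $o(1)+CM\xi+CM^{3/2}(N\theta/\bar\rho)^{1/2}=o(1)$. By independence and (8), the other two have squared norm at most $CP(\mathcal E^c)/\bar\rho=o(1)$.

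Let $P'$ have density $1_{\mathcal E}\,\hat g_k\hat f_\ell/(g_kf_\ell)$. This density tends to one uniformly on $\mathcal E$. By Lemmas A.1(c) and A.3(b), the mean-zero variable $\tilde S=BR\,dP'/dP$ has $[\tilde S]_{\bar\rho}\le1+o(1)$. It follows that $\|S^*-\tilde S\|_{\bar\rho}\to0$.

Take $S=E(S^*\mid X,\epsilon)-ES^*$. It has the required form, and
$$[S]_{\bar\rho}\le[\tilde S]_{\bar\rho}+2\sqrt2\,\|S^*-\tilde S\|_{\bar\rho}\le1+o(1).$$
Lemma A.1(b) gives the bound on $\hat{\mathcal V}$. Averaging $BR$ over rows and over columns, and using Lemma A.3(b), bounds $a_k$ and $b_l$ by $Cr^{0.18}$. Finally, $b(e)=E(b_\ell\mid\epsilon=e)-Eb_\ell$ is continuously differentiable, and $\|b'\|_\infty\le\sqrt M\max\|b_l\|$ as in (11). ∎

We next record the normal equations, for $\bar\rho=\rho$. Let $\psi_{kl}=\rho^{-1}E\{U\mid\text{cell }(k,l)\}$, averaging over the rule and the decision.

Under $\hat E$, the variable $U$ is the conditional expectation of $R$ given the rule and what is seen. Hence $\hat E\psi=0$ and $\hat EUU^\top=\rho\hat{\mathcal I}$. For a mean-zero array $v$, the quantity $\hat E\psi v$ is the $\hat Q_{\hat\nu}$-inner product of $R$ and $v$. Since $R$ is a least squares residual for this inner product,
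$$\hat E\{\psi\,(d_k+d_l')\}=0\ \text{ for all }d,d',\qquad\hat E(\psi\,\hat s\hat x^\top)=\hat{\mathcal I}. \tag{14}$$
By Cauchy–Schwarz,
$$\hat E\|\hat{\mathcal I}^{-1/2}\psi\|\le\frac2\rho\int\hat E\,\pi\|\hat{\mathcal I}^{-1/2}R\|\,d\hat\nu\le2\sqrt p. \tag{15}$$
For an observation outside the table, $U$ is distributed as the conditional expectation of $R$ given only the rule and the decision. It therefore has mean zero and second moment matrix at most $\rho\hat{\mathcal I}$.

The *exact table* consists of the rows and columns of probability at least $\theta$. It has $\hat x_k=x_k$, $\hat s_l=s_l$, $\hat w=\sum_kg_k$, and weights proportional to $g_k$ and $f_l$. By (10), it is accurate.

**Lemma A.5.** *If $I(F)<\infty$, then $\mathcal V(\rho)\le\{1+o(1)\}\hat{\mathcal V}$ for the exact table.*

*Proof.* Run Step 4 with $\tilde\beta=\beta_0$. The pair $(\pi_i,\zeta_i)$ defines a design $\nu$ in the model, with mean rate at most $\rho$. Let $S=u^\top Xs(\epsilon)-a(X)-b(\epsilon)$ be as in (4). By (14) and $E(Xs\mid k,\ell)=x_ks_\ell$,
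$$E(u^\top U\,S)=\rho P(\mathcal E)\,u^\top\hat{\mathcal I}u,\qquad E(u^\top U)^2\le\rho\,u^\top\hat{\mathcal I}u .$$
The variable $U$ depends only on the rule and what is seen. So Cauchy–Schwarz gives $Q_\nu(S)\ge P(\mathcal E)^2u^\top\hat{\mathcal I}u$, and $P(\mathcal E)\to1$. ∎

### A.4 Proofs of Theorem 3.1 and Theorem 3.3(i)

Fix a model in $\mathcal U_n$ and condition on pilots satisfying Lemma A.2. Write $E^*$ for the conditional expectation, and ignore the cap of $r$ observations for now. Let $T_{kl}$ be the probability that an observation in Step 4 falls in cell $(k,l)$. With population quantities taken under the true model, (11) and Taylor's theorem give
$$T_{kl}=g_kf_l\{1+s_lx_k^\top\Delta+O(M^3r^{-2/3})\}.$$
Put $d_k=g_k/(\hat w\hat g_k)-1$ and $d_l'=f_l/\hat f_l-1$. Since $M^{3/2}r^{-1/3}=o(\xi)$, accuracy yields
$$T_{kl}=\hat w\hat g_k\hat f_l\{1+d_k+d_l'+\hat s_l\hat x_k^\top\Delta+O(\xi^2)\}. \tag{16}$$
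The first-order errors in the pilot are additive, so (14) removes them. By (14) and (15),
$$E^*U=\rho\sum_{k,l}T_{kl}\psi_{kl}=\rho\hat w\{\hat{\mathcal I}\Delta+\hat{\mathcal I}^{1/2}O(\xi^2)\}.$$
Therefore
$$\sqrt r\,\hat{\mathcal I}^{1/2}(E^*\beta^*-\beta)=O(\sqrt r\,\xi^2)=O(r^{-1/14}). \tag{17}$$

The expression in braces in (16) is $1+O(\xi)$, and an observation falls outside the table with probability $o(1)$. Hence $\hat{\mathcal I}^{-1/2}U$ has second moment matrix $\rho\{I_p+o(1)\}$. By (15), its mean is $O(\rho\xi)$. Since $n_2\rho/r\to1$ and $\hat w\to1$,
$$\operatorname{cov}^*\{\sqrt r\,\hat{\mathcal I}^{1/2}(\beta^*-\beta)\}=I_p+o(1). \tag{18}$$
Each $U_i$ is a weighted average of entries of $R$. By Lemma A.3, the standardized summands are bounded by $CM^{3/2}r^{0.18-1/2}\to0$. Lindeberg's theorem gives conditional asymptotic normality, uniformly over the pilots considered. Also, (17) and (18) give
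$$rE^*\|\beta^*-\beta\|^2\le\{1+o(1)\}\hat{\mathcal V}. \tag{19}$$

Steps 0–2 keep $O(r^{7/8})$ observations. By (16), Step 4 keeps at most $n_2\rho(1+C\xi)\le r(1-2/M)$ in expectation. The cap is therefore exceeded with probability at most $\exp(-cr/M^2)$.

Projection onto $\Theta$ does not increase the error, and under $\beta_0$ it is inactive with probability tending to one. The exceptional events add at most $C\exp(-cr^{1/15})$ to the risk. This proves both normality statements.

For Theorem 3.3(i), Lemmas A.3 and A.4 give, in the original units,
$$cM^{-3}\kappa^{-2}\le\hat{\mathcal V}/\kappa^2\le\{1+o(1)\}\mathcal V(\rho).$$
Since $\kappa\le2n$ and $\log n=r^{o(1)}$, the exceptional term is $o\{\mathcal V(\rho)/r\}$. So (19) gives the claim.

For Theorem 3.1(i), if $I(F)=\infty$, then $\hat{\mathcal V}\to0$ by Lemma A.3(a). Otherwise fix $\bar\rho\in(c_0,1]$, or $\bar\rho=1$ if $c_0=1$. The optimal value on the table is nondecreasing in the budget. Hence Proposition 4.1 and Lemma A.4 give $\limsup\hat{\mathcal V}\le\mathcal V(\bar\rho)$. Let $\bar\rho\downarrow c_0$. ∎

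### A.5 Proof of Theorem 3.3(ii)

We use the van Trees argument (Gill and Levit, 1995). Its use under information constraints follows Barnes, Han and Özgür (2020). Averaging adaptive rules into one design also appears in Li and Simchi-Levi (2026).

Take $\kappa=1$ under (A4)(a). Under (A4)(b), take the value that Step 0 assigns to $\kappa^*=\rho^{-1/\alpha}$. Apply Lemma A.4 to the exact table to obtain $B,a,b$ and $S$. For $\|t\|\le\delta=r^{-1/2}\log r$, define
$$\beta_t=\beta_0+B^\top t,\qquad dG_t=(1-t^\top a)\,dG,\qquad dF_t=(1-t^\top b)\,dF .$$
These models lie in $\mathcal U_n$, because $\delta r^{0.18}=o(r^{-3/10})$. The density of $(X,Y)$ is continuously differentiable in $t$. In terms of $e=y-x^\top\beta_t$, its score is
$$S_t=Bx\Big\{s(e)+\frac{t^\top b'(e)}{1-t^\top b(e)}\Big\}-\frac{a(x)}{1-t^\top a(x)}-\frac{b(e)}{1-t^\top b(e)} .$$
Thus $\|S_t-S\|\le r^{-1/10}(1+\|x\|)$ pointwise.

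Let $P_t=G_t\times F_t$, so that $dP_0/dP_t\to1$ uniformly. Since $\|X\|_\rho\le r^{o(1)}$, we have $\|S_t-S\,dP_0/dP_t\|_{\rho,P_t}\to0$. Lemma A.1(a) and (c) now give, uniformly in $t$,
$$[S_t]_{\rho,P_t}\le1+o(1). \tag{20}$$

Consider any scheme with budget $r$. After projection onto $\Theta$, we may assume that its estimator $\check\beta$ is bounded. Give $t$ the prior density $\lambda_\delta(t)\propto(1-\|t\|^2/\delta^2)_+^2$, for which $E\|\nabla\log\lambda_\delta\|^2=O(\delta^{-2})=o(r)$. Given all the observations, the law of the history does not depend on $t$. Integration by parts in $t$ therefore gives
$$E\Big[(\check\beta-\beta_t)^\top\Big\{\sum_{i=1}^nS_t(X_i,Y_i)+\nabla\log\lambda_\delta(t)\Big\}\Big]=\operatorname{tr}B. \tag{21}$$

Let $\mathcal H_i$ be the history after observation $i$. Later steps depend on this observation only through $\mathcal H_i$. So in (21) we may replace $S_t(X_i,Y_i)$ by $Z_i=E_t\{S_t(X_i,Y_i)\mid\mathcal H_i\}$.

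Given $t$, the $Z_i$ are martingale differences with conditional covariances $Q_{\pi_i}(S_t)$, computed under $P_t$. The rule $\pi_i$ at a uniformly chosen index $i$ is a design, by the budget constraint. Hence (20) gives
$$E_t\Big\|\sum_iZ_i\Big\|^2\le r[S_t]_{\rho,P_t}^2\le r\{1+o(1)\}.$$
Cauchy–Schwarz in (21) yields
$$E\|\check\beta-\beta_t\|^2\ge\{1-o(1)\}(\operatorname{tr}B)^2/r=\{1-o(1)\}\hat{\mathcal V}/r .$$
Lemma A.5 completes the proof. ∎

### A.6 Proof of Theorem 3.2

We may assume $I(F)<\infty$, so that $EJ_h'=EJ_hs$. Since $EJ_h=0$, every $S=u^\top Xs-a-b$ in (4) satisfies $E\psi_hS=u$. For a rule $\pi$ with finite $V_h(\pi)$, Cauchy–Schwarz gives
$$(v^\top u)^2\le v^\top V_h(\pi)v\cdot u^\top\mathcal I(\pi)u\quad\text{for all }u,v.$$
Thus $\mathcal I(\pi)^{-1}\preceq V_h(\pi)$, which proves (i).

For the first inequality in (ii), take $\pi'$ from Lemma A.1(a). Let $G^*$ be the law of $X$ given retention under $\pi'$, with mean $\mu^*$. The choice $S=u^\top(X-\mu^*)s$ shows that $\mathcal I(\nu)\preceq2\|s\|_\infty^2\operatorname{cov}_{G^*}(X)$.

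The second inequality follows from Lemma A.1(d). Indeed, any bounded $\varphi_1,\varphi_2$ are admissible for small $\rho$, and $\sup_{\varphi_2}\operatorname{var}_{\varphi_2F}(s)=\operatorname{osc}(s)^2/4$.

For the third, put $Z=\Sigma^{-1}(X-\mu)$ and take $\varphi_1=dG^*/dG\propto\|Z\|\wedge H$. Since $EZ(X-\mu^*)^\top=I_p$, Cauchy–Schwarz gives $\operatorname{tr}\operatorname{cov}_{G^*}(X)^{-1}\le E(\|Z\|^2/\varphi_1)$. Letting $H\to\infty$ yields $\Phi(G)\le(E\|Z\|)^2$.

If $s$ is unbounded, nothing more is needed. Otherwise let $s_0$ be the midpoint of its essential range. Then
$$EJ_h'=E\{J_h(s-s_0)\}\le\tfrac12\operatorname{osc}(s)E|J_h| .$$
As $\mathcal V_h(0)=(E\|Z\|\,E|J_h|/EJ_h')^2$, the third inequality follows. A bounded score makes $f$ positive, so $J_h$ is strictly increasing. Equality then forces $s$ to be constant on each side of the zero of $J_h$, which means that $F$ is Laplace. ∎

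### A.7 Proof of Corollary 3.4

By Theorem 3.3 it suffices to evaluate $\mathcal V(\rho)$. Write $L=\log(1/\rho)$. By (8), any $W\ge0$ satisfies
$$\|W\|_\rho\le t+\rho^{-1/2}\|(W-t)_+\|_{L^2}\quad\text{for all }t\ge0. \tag{22}$$
If $Ee^{\lambda W}<\infty$ for every $\lambda<1$, taking $t=L/\lambda$ gives $\|W\|_\rho\le\{1+o(1)\}L$.

*Lower bounds for (i) and (ii).* Put $Z=\Sigma^{-1/2}(X-\mu)$ and $B=\Sigma^{-1/2}$.

For (i), take $S=Z(s-s_0)$ and $W=\|Z\|^2/2$. Then $\|S\|_\rho^2\le\{1+o(1)\}L\operatorname{osc}(s)^2/2$.

For (ii), take $S=Zs$. For any fixed $\varepsilon>0$ and a suitable $C$,
$$\|S\|\le(1+\varepsilon)W/\sigma,\qquad W=\tfrac12\{\|Z\|^2+(|\epsilon|+C)^2/\sigma^2\}.$$
Since $-\log f(e)\sim e^2/(2\sigma^2)$, the variable $W$ has the required exponential moments. So $\|S\|_\rho\le\{1+o(1)\}L/\sigma$.

In both cases $E\|S\|^2$ is fixed and finite. By the last bound in Lemma A.1(a), the same estimates hold for $[S]_\rho$. Lemma A.1(b) gives the lower bounds.

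*Upper bounds for (i) and (ii).* Let $\lambda_j$ be the eigenvalues of $\Sigma$ and $Z_j$ the standardized principal components. Let $\varphi_1G$ be the mixture of the laws of $X$ given $|Z_j|>z$, with weights proportional to $\lambda_j^{-1/2}$. Then, as $z\to\infty$,
$$\operatorname{tr}\operatorname{cov}_{\varphi_1G}(X)^{-1}\le(\operatorname{tr}\Sigma^{-1/2})^2/z^2,\qquad\sup\varphi_1\le e^{\{1+o(1)\}z^2/2}.$$

For (i), take $z^2=2(1-\varepsilon)L$ and a fixed bounded $\varphi_2$ under which $s$ has variance at least $(1-\varepsilon)\operatorname{osc}(s)^2/4$.

For (ii), take $z^2=(1-\varepsilon)L$, and let $\varphi_2F$ be the equal mixture of the laws of $\epsilon$ given $\epsilon>\sigma z$ and given $\epsilon<-\sigma z$. Then $\operatorname{var}_{\varphi_2F}(s)\ge\{1-o(1)\}z^2/\sigma^2$ and $\sup\varphi_2\le e^{\{1+o(1)\}z^2/2}$.

In both cases $\rho\varphi_1\varphi_2\le1$ eventually. Apply Lemma A.1(d) and let $\varepsilon\downarrow0$.

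*Part (iii).* Let $\varphi_1G$ be the law of $X$ given $\|X\|>c\rho^{-1/\alpha}$, with $c$ small enough that $\rho\varphi_1\le1$. The argument for (9) shows that its covariance is at least $c'\rho^{-2/\alpha}I_p$. Lemma A.1(d) with $\varphi_2=1$ gives $\mathcal V(\rho)\le C\rho^{2/\alpha}$.

Conversely, $S=(X-\mu)s(\epsilon)$ satisfies $P(\|S\|>t)\le Ct^{-\alpha}$, because $s$ has all moments. By (22) with $t=\rho^{-1/\alpha}$, we get $\|S\|_\rho\le C\rho^{-1/\alpha}$. Lemma A.1(a) and (b) give $\mathcal V(\rho)\ge c\rho^{2/\alpha}$. ∎
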